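# Asymptotic Normality of Shallow Neural Network Sieve Estimates at Typical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over sigmoid or ReLU networks with one hidden layer, with all weights fitted and a bound on the absolute sum of the outer weights. The data are rapidly β-mixing, and the errors are martingale differences with all moments finite. There are $d\ge2$ regressors, and their density and the conditional error variance are positive and Hölder continuous on a cube. The regression function is of Barron type, and the width exceeds the rate-balancing width by an arbitrarily small power of $n$. We prove that the fitted value, after nonrandom centering and scaling, is asymptotically normal at all points of the cube outside a set of vanishing measure. When the weight bound grows like a small power of $n$, the center is the true regression function, and a wild bootstrap gives asymptotically exact confidence intervals at such points.

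**Keywords:** Sieve extremum estimates, neural networks, pointwise normality, β-mixing, wild bootstrap.

## 1. INTRODUCTION

A fitted neural network is usually wanted for its value at a point, such as a conditional mean or a choice probability. To attach a standard error to that value, one needs its sampling distribution. Chen and Shen (1998) derive a convergence rate for sigmoid network sieves with time series data, and a normality theorem for functionals that can be estimated at rate root-$n$. Evaluation at a point is not such a functional.

For linear sieves, pointwise normality is well understood; see Newey (1997), Huang (2003), Chen, Liao, and Sun (2014), and Belloni, Chernozhukov, Chetverikov, and Kato (2015). There the estimate is, to first order, a weighted sum of the errors. A network chooses its basis functions from the same errors, so that argument is not available.

Work on networks has taken other routes. Chen and White (1999), Shen, Jiang, Sakhanenko, and Lu (2019), and Farrell, Liang, and Misra (2021) treat root-$n$ estimable functionals. Chen, Liao, and Wang (2023) allow irregular functionals, under high-level conditions for perturbing the estimate along a sieve Riesz representer. Ballarin, Gonon, and Grigoryeva (2026) cover point evaluation when the hidden layer is drawn at random and held fixed, which makes the sieve linear. Meng and Li (2025) average many networks fitted to subsamples. To our knowledge, no normal limit under primitive conditions has been obtained for the value of a single network whose growing hidden layer is fitted to the data.

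This paper obtains one for least squares over one-hidden-layer networks with $\ell_1$-bounded outer weights and $d\ge2$ regressors. Under Condition A below:

1. The estimation error is close in $L_2$ to a nonrandom function plus a sum of many small independent random functions (Theorem 1).
2. The standardized fitted value is asymptotically normal outside a set of points of vanishing measure (Theorem 2).
3. If the weight bound grows like a small power of $n$, the bias is negligible, and a fixed number of refits gives a Student $t$ statistic at such points (Theorem 3).

The proof does not linearize the estimate. A hidden unit varies in only one direction, so units with different directions are nearly orthogonal at high frequencies. When units are grouped by direction, the groups interact only through the weight bound and through a subspace of relatively small dimension. We show that the Lagrange multipliers of these interactions can be replaced by nonrandom ones. The groups then solve separate problems driven by independent parts of the noise, and a central limit theorem applies *across directions*. This is why we need $d\ge2$.

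Section 2 defines the estimates and gives two examples. Sections 3 and 4 state the theorems, Section 5 applies them, and Section 6 summarizes. Proofs are in the appendices.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. *Network Sieves*

We observe $(Y_t,Z_t)\in\mathbb R\times\mathbb R^d$, $t=1,\dots,n$, where $d\ge2$ is fixed and
$$Y_t=\theta_0(Z_t)+e_t .$$
We estimate $\theta_0$ on $\Omega=[-1,1]^d$. The regressors may have larger support. The criterion and the sieve are
$$L_n(\theta)=-\frac1{2n}\sum_{t=1}^n1\{Z_t\in\Omega\}\,[Y_t-\theta(Z_t)]^2,$$
$$\Theta_n=\Big\{b_0+\sum_{j=1}^{r_n}b_j\psi(a_j\cdot z+a_{0j}):\ \sum_{j=0}^{r_n}|b_j|\le c_n\Big\}.$$
We consider two cases.

- *Sigmoid networks* ($k=0$). Here $\psi$ is a continuous distribution function, such as the logistic, and the inner weights are unrestricted. This is the sieve (2.4) of Chen and Shen (1998), keeping only its restrictions on width and outer weights.
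- *ReLU networks* ($k=1$). Here $\psi(u)=u_+$, with the normalization $|a_j|_1+|a_{0j}|\le1$.

The *basic units* are the half-space indicators when $k=0$ and the normalized ReLU units when $k=1$. Both families include the constant 1. Let $K$ be the set of mixtures of basic units by signed measures of total variation at most one. Then $K$ is convex, symmetric, and compact in $L_2(\Omega)$, and $\Theta_n\subset c_nK$. Put
$$m=\frac{d+1}2+k,\qquad h_n=(nc_n^2)^{-1/(2m+d)},\qquad \delta_n=c_nh_n^m=(nh_n^d)^{-1/2}. \tag{2.1}$$
The number $h_n$ acts as a bandwidth. Approximation and estimation error balance at width $h_n^{-d}$.

Statistics $T_n(x)$, $x\in\Omega^l$, *converge in distribution to $T$ at typical points* if there are nonrandom sets $\Omega_n\subset\Omega^l$ such that the Lebesgue measure of $\Omega^l\setminus\Omega_n$ tends to zero and $T_n(x_n)\Rightarrow T$ for every sequence $x_n\in\Omega_n$.

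### 2.2. *Regression Examples*

EXAMPLE 1 (Nonparametric ARX): Let $Z_t=(Y_{t-1},\dots,Y_{t-p},X_t,\dots,X_{t-q+1})$ with $p,q\ge1$, where $\{X_t\}$ and $\{e_t\}$ are independent i.i.d. sequences. This is the first example of Chen and Shen (1998).

EXAMPLE 2 (Binary Outcomes): Let $Y_t\in\{0,1\}$, and let $\theta_0(Z_t)$ be the probability that $Y_t=1$ given $Z_t$ and the past. The errors are conditionally discrete and heteroskedastic.

## 3. RATE OF CONVERGENCE

**Condition A.** *The following hold for some $\alpha\in(0,1]$.*

A.1. *$\{(Y_t,Z_t)\}$ is strictly stationary, with β-mixing coefficients that decay faster than every power. The error $e_t$ has all moments finite, and has mean zero given $Z_t$ and all earlier observations.*

A.2. *On $\Omega$, $Z_t$ has a density $p_0$. Both $p_0$ and $\sigma^2(z)=E[e_t^2\mid Z_t=z]$ are strictly positive and $\alpha$-Hölder on $\Omega$.*

A.3. *At least one of the following holds:*

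(a) *$\theta_0(z)=\int e^{ia\cdot z}d\mu(a)$ with $\int(1+|a|)^{k+1+\alpha}d|\mu|(a)<\infty$;*

(b) *$\theta_0\in C_0K$ for a constant $C_0$, and $c_n\ge n^\alpha$.*

A.4. *$c_n\ge1$, $\theta_0\in(c_n/2)K$, and $c_n=O(n^\gamma)$ for some $\gamma<d/(4m)$. The width satisfies $r_n\ge n^\alpha h_n^{-d}$.*

A.5. *The estimate $\hat\theta_n\in\Theta_n$ is measurable, and $L_n(\hat\theta_n)\ge\sup_{\Theta_n}L_n-n^{-\alpha}\delta_n^2$.*

Below, $\|\cdot\|_2$ is the norm of $L_2(\Omega)$.

**THEOREM 1—Rate and Decomposition:** *Under Condition A there are $\kappa>0$, nonrandom functions $\bar\theta_n$ and, on an extension of the probability space, independent centered random functions $U_{n1},\dots,U_{nM_n}$ with the following properties. Write $U_n=\sum_jU_{nj}$ and $s_n^2(x)=\operatorname{var}U_n(x)$.*

(i) $\|\hat\theta_n-\bar\theta_n-U_n\|_2=O_p(n^{-\kappa}\delta_n)$.

(ii) $\sup_x\sum_jE|U_{nj}(x)|^3=O(n^{-\kappa}\delta_n^3)$.

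(iii) $\iint\operatorname{cov}(U_n(x),U_n(x'))^2\,dx\,dx'=O(n^{-\kappa}\delta_n^4)$.

(iv) *$\|\bar\theta_n-\theta_0\|_2+\|s_n\|_2=O(\delta_n\log n)$. Under A.3(b), $\bar\theta_n=\theta_0$.*

(v) *For every $\varepsilon>0$, the measure of $\{x:s_n(x)<n^{-\varepsilon}\delta_n\}$ tends to zero.*

REMARK 1: (a) For $k=0$, A.3(a) asks for slightly more than the Fourier moment of Barron (1993). Under A.3(a), every sufficiently large constant $c_n$ is admissible, by Lemma 2(b).

(b) There is no upper bound on the width, and the maximizer need not be unique.

## 4. ASYMPTOTIC NORMALITY

**THEOREM 2—Normality:** *Under Condition A, for each fixed $l\ge1$,*
$$\left(\frac{\hat\theta_n(x_i)-\bar\theta_n(x_i)}{s_n(x_i)}\right)_{i\le l}\Rightarrow\mathcal N(0,I_l)$$
*at typical points $(x_1,\dots,x_l)$. Under A.3(b), $\bar\theta_n=\theta_0$.*

Inference does not require a formula for $s_n$. Fix $B\ge1$ and draw independent standard normal variables $\zeta_{tb}$, independent of the data. For $b\le B$, let $\hat\theta_n^{(b)}\in\Theta_n$ satisfy A.5 with the responses $Y_t$ replaced by
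$$\zeta_{tb}\,[Y_t-\hat\theta_n(Z_t)].$$
This is the wild bootstrap of Wu (1986), with the fitted function left out. Put $\hat s_n^2(x)=B^{-1}\sum_b\hat\theta_n^{(b)}(x)^2$.

**THEOREM 3—Confidence Intervals:** *Suppose Condition A holds with A.3(b). Then, at typical points,*
$$\frac{\hat\theta_n(x)-\theta_0(x)}{\hat s_n(x)}\Rightarrow t_B .$$
*Let $q_\vartheta$ be the $1-\vartheta/2$ quantile of $t_B$. The fraction of $\Omega$ on which $\hat\theta_n(x)\pm q_\vartheta\hat s_n(x)$ contains $\theta_0(x)$ converges in probability to $1-\vartheta$.*

REMARK 2: (a) Letting $c_n$ grow is a form of undersmoothing. With $c_n=n^\gamma$ it multiplies $\delta_n$ by $n^{\gamma d/(2m+d)}$, and $\gamma>0$ may be arbitrarily small.

(b) The limits also hold at a point drawn independently of the data from any fixed density on $\Omega$. We do not claim them at every prescribed point. Hall and Horowitz (2013) use a related notion of coverage.

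## 5. APPLICATIONS

**PROPOSITION 1:** *Let $\theta_0$ satisfy A.3(a) on $\mathbb R^d$, and consider either of the following stationary models.*

- *Example 1, where $e_t$ has mean zero, all moments finite, and a positive density with a bounded and integrable derivative, and $X_t$ has a positive Lipschitz density.*
- *Example 2, where the data are geometrically β-mixing and, on $\Omega$, $p_0$ is positive and Hölder and $0<\theta_0<1$.*

*Take $c_n=Cn^\gamma$ with $C$ large and $0\le\gamma<d/(4m)$. Let $r_n$ and $\hat\theta_n$ satisfy A.4 and A.5. Then Theorems 1 and 2 hold with $\delta_n\asymp n^{-(m-\gamma d)/(2m+d)}$. If $\gamma>0$, Theorem 3 also holds.*

REMARK 3: For sigmoid networks with $\gamma=0$, $\delta_n\asymp n^{-(d+1)/(4d+2)}$. This is the rate of Chen and Shen (1998) apart from a logarithm. Any width of at least $n^{d/(2d+1)+\varepsilon}$, $\varepsilon>0$, is admissible. At such widths their rate is therefore the actual size of the fluctuations at typical points, up to a factor $n^{o(1)}$. For ReLU networks the corresponding size is $n^{-(d+3)/(4d+6)}$.

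## 6. SUMMARY

Under Condition A, a shallow network with a fitted hidden layer is asymptotically normal at typical points, because groups of units with different directions respond almost independently to the noise. With a polynomially growing weight bound, this gives feasible confidence intervals.

The results concern approximate global maximizers. They do not cover $d=1$, deep networks, uniform bands, or widths of exactly the order $h_n^{-d}$.

## APPENDIX A: PROOFS OF THEOREMS

The first lemma is the decoupling principle. Separating a problem by Lagrange multipliers is classical (Everett (1963)), and studying a least squares estimate through concentration of its optimal value follows Chatterjee (2014). We use the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi, and Massart (2013)): an $L$-Lipschitz function of a Gaussian vector with covariance at most $v^2I$ has variance at most $L^2v^2$, and is sub-Gaussian about its mean with parameter $Lv$.

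**LEMMA 1 (Decoupling):** *Let $\mathcal E=\mathcal E_0\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_M$ be an orthogonal decomposition of a Euclidean space, with $D=\dim\mathcal E$ and $D_0=\dim\mathcal E_0$. Subscripts denote components. Let $\mathcal A$ be a finite symmetric set of vectors of norm at most 2, each lying in $\mathcal E_0+\mathcal E_j$ for some $j\ge1$. Let $\theta_1\in c\operatorname{conv}\mathcal A$, and let $\Delta(y)$ be the projection of $y$ on $c\operatorname{conv}\mathcal A-\theta_1$.*

*Let $\eta$ be centered Gaussian with covariance at most $v^2I$, and let $T=2+M+c+D+v+1/v$. Then there are nonrandom 1-Lipschitz maps $F_j:\mathcal E_j\to\mathcal E_j$ with $EF_j(\eta_j)=0$ such that, for an absolute constant $C$,*
$$E\Big\|\Delta(\eta)-E\Delta(\eta)-\sum_{j\ge1}F_j(\eta_j)\Big\|^2\le Cv^2\sqrt{D(1+D_0)\log T}.$$

PROOF: Partition $\mathcal A$ into sets $\mathcal A_j\subset\mathcal E_0+\mathcal E_j$. Let $\mathcal B$ be the set of weights $b\ge0$ with $\sum_{a\in\mathcal A_j}b_a\le c$ for each $j$, and put $x(b)=\sum_ab_aa-\theta_1$. For $w=(u,\lambda)\in\mathcal E_0\times[0,\infty)$ define
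$$\mathcal L(b;w,y)=\tfrac12\sum_{j\ge1}\|y_j-x_j(b)\|^2+\langle u,y_0-x_0(b)\rangle-\tfrac12\|u\|^2+\lambda\Big(\sum_ab_a-c\Big),$$
and let $V(w,y)=\min_{b\in\mathcal B}\mathcal L(b;w,y)$.

For $j\ge1$, $x_j(b)$ depends only on the weights in $\mathcal A_j$, and the remaining terms are affine in $b$. The minimization therefore separates over $j$. At a minimum, $x_j(b)=F_j^w(y_j)$, where $F_j^w$ is the proximal map of a convex function. Hence $F_j^w$ is 1-Lipschitz, and so is
$$y\mapsto\nabla_yV(w,y)=\big(u,\ y_1-F_1^w(y_1),\ \dots,\ y_M-F_M^w(y_M)\big).$$

Write $\Delta(y)=x(b^\circ)$ with $\sum_a b_a^\circ=c$, and put $V^*(y)=\frac12\|y-\Delta(y)\|^2$. Then $\mathcal L(b^\circ;w,y)\le V^*(y)$. Strong convexity in $(x_1,\dots,x_M)$ gives, for every $w$,
$$\tfrac12\sum_{j\ge1}\|\Delta_j(y)-F_j^w(y_j)\|^2\le V^*(y)-V(w,y). \tag{a.1}$$

Define $w(y)$ by $u=y_0-\Delta_0(y)$ and $\lambda=\max_a\langle y-\Delta(y),a\rangle$. For this choice, $\partial\mathcal L/\partial b_a=\lambda-\langle y-\Delta(y),a\rangle\ge0$ at $b^\circ$. Equality holds when $b_a^\circ>0$, because $\Delta(y)$ is a projection. So $b^\circ$ is a minimizer and $V(w(y),y)=V^*(y)$. The gradient $\nabla_yV$ there is $y-\Delta(y)$, which has norm at most $\|y\|$ because the constraint set contains zero.

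Put $R=v\sqrt D$ and
$$\mathcal W=\{w:\ 0\le\lambda\le2R,\ \|\nabla_yV(w,0)\|\le2R\}.$$
If $\|y\|\le R$, then $w(y)\in\mathcal W$. For $w\in\mathcal W$ we have $\|u\|\le2R$, and $V(w,\cdot)$ is $3R$-Lipschitz on the ball of radius $R$.

Let $\bar\eta$ be the projection of $\eta$ on that ball. Each $V(w,\bar\eta)$, $w\in\mathcal W$, is sub-Gaussian about its mean with parameter $3Rv$. It is also $T^C$-Lipschitz in $w$, so a net of $T^{C(1+D_0)}$ points of $\mathcal W$ approximates it to within $v^2$. Therefore
$$EV^*(\bar\eta)=E\sup_{\mathcal W}V(w,\bar\eta)\le\sup_{\mathcal W}EV(w,\bar\eta)+CRv\sqrt{(1+D_0)\log T}.$$

Choose a nonrandom $w$ attaining the last supremum to within $v^2$, and take expectations in (a.1) at $y=\bar\eta$. We may then replace $\bar\eta$ by $\eta$, since all the maps are 1-Lipschitz and $E\|\eta-\bar\eta\|^2\le\operatorname{var}\|\eta\|\le v^2$. Finally, $E\|\Delta_0(\eta)-E\Delta_0(\eta)\|^2\le v^2D_0$ by the Poincaré inequality. Centering the maps $F_j^w$ gives the result. *Q.E.D.*

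**Conventions.** We drop the index $n$ from $c,h,\delta,r$ and take $n$ large. By (2.1) and A.4, both $h$ and
$$\frac c{\delta\sqrt n}=\frac{h^{-m}}{\sqrt n}=\big(cn^{-d/(4m)}\big)^{2m/(2m+d)}$$
are bounded by negative powers of $n$. Fix a negative power $\tau$ of $n$ such that
$$\frac c{\delta\sqrt n}+h^{\alpha/6}+n^{-\alpha/2}+n^{-1/(64m)}=o(\tau),$$
and put $N=\tau^{-1/(30d^2)}$. Let $\ell$ and $h_1$ be the largest powers of 2 not exceeding $h^{1/3}$ and $h/N$, respectively. Put
$$h_2=h_1N^{-2d-2},\qquad\Lambda=N/h_2,\qquad M=\lceil(\Lambda h)^{4d}\rceil,\qquad\rho=\delta N^{d/2}.$$
Thus $\Lambda h\asymp N^{2d+4}$. We will often use the identity $ch^{k+1/2}/\sqrt n=\delta^2$.

Write $X_n\prec x_n$ if $X_n\le n^\varepsilon x_n$ with probability tending to one, for every $\varepsilon>0$. Let $P_n$ denote the sample average, with functions set to zero outside $\Omega$.

Divide $\Omega$ into *cubes* of side $\ell$. On each cube, let $\bar p$ and $\bar\sigma$ equal the values of $p_0$ and $\sigma$ at its center. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H=L_2(\Omega,\bar p\,dz)$, whose norm is uniformly equivalent to $\|\cdot\|_2$.

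Let $\Pi$ be the projection on piecewise polynomials of degree at most $k$ on the mesh of side $h_1$. A basic unit is such a polynomial except on cells of total volume $O(h_1)$, where the error is $O(h_1^k)$. Hence
$$\|f-\Pi f\|\le Ch_1^{k+1/2},\qquad f\in K. \tag{a.2}$$

Fix a smooth probability density $\varphi$ supported inside $\Omega$, and define the smoothing operator
$$Sf(z)=\int f\big((1-h_2)z+h_2y\big)\varphi(y)\,dy .$$
The affine maps in this formula preserve the basic units, so $SK\subset K$.

**LEMMA 2 (Approximation):**

(a) *Every $f\in cK$ is within $Ccr^{-m/d}\le\tau\delta$ of $\Theta_n$.*

(b) *Under A.3(a), $\theta_0\in CK$ and $\theta_0-S\theta_0\in\tau K$.*

(c) *A smooth function $g$ supported in $\Omega$ belongs to $C\|g\|_{W_2^m}K$.*

(d) *For $f\in H$ and $\xi$ in the range of $\Pi$, $\|Sf\|\le(1+\tau)\|f\|$ and $|\langle\xi,f-Sf\rangle|\le CN^{-d-1}\|\xi\|\|f\|$.*

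PROOF: Part (a) is the sampling argument of Bourgain and Lindenstrauss (1988) and Makovoz (1996). For (c), see also Petrushev (1998).

(a) We may take $c=1$ and a finitely supported mixing measure on $\{|a|_1+|a_0|=1\}$. Split it into $O(r)$ pieces, each of one sign, with mass at most $1/r$ and diameter $O(r^{-1/d})$. By Carathéodory's argument, each piece is an average of measures with at most $d+2$ atoms and the same mass and barycenter. Draw one such measure independently for each piece.

The resulting errors are independent and centered. Each vanishes outside a slab of volume $O(r^{-1/d})$ and is $O(r^{-1-k/d})$ on it. The mean squared error is thus $O(r^{-1-(2k+1)/d})=O(r^{-2m/d})$. Rescale $r$ by a constant. When $k=0$, approximate the indicators by steep sigmoids.

(b) For a unit vector $\omega$, Taylor's formula gives
$$\phi(\omega\cdot z)\in C\|\phi\|_{W_2^{k+1}[-\sqrt d,\sqrt d]}\,K. \tag{a.3}$$
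We have $Se^{ia\cdot z}=\lambda_ae^{i(1-h_2)a\cdot z}$ with $|\lambda_a|\le1$ and $|\lambda_a-1|\le Ch_2|a|$. By (a.3), the real and imaginary parts of $e^{ia\cdot z}$ lie in $C(1+|a|)^{k+1}K$. For $(I-S)e^{ia\cdot z}$ there is an extra factor $\min\{1,h_2(1+|a|)\}$. Integrate against $\mu$ and use $h_2^\alpha=o(\tau)$.

(c) Fourier inversion gives $g(z)=\int_{|\omega|=1}\phi_\omega(\omega\cdot z)\,d\omega$, where $\phi_\omega(u)=C\int_{\mathbb R}e^{iyu}\hat g(y\omega)|y|^{d-1}dy$. Plancherel's identity gives $\int\|\phi_\omega\|^2_{W_2^{k+1}}d\omega\le C\|g\|^2_{W_2^m}$. Apply (a.3).

(d) The first bound follows from Jensen's inequality, a change of variables, and A.2. For the second, change variables so that the affine map acts on $\bar p\xi$, extended by zero. This function is a piecewise polynomial on the mesh $h_1$. Moving its argument by $O(h_2)$ changes it in $L_2$ by at most $C(h_2/h_1)^{1/2}\|\xi\|$. *Q.E.D.*

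Let $W$ be Gaussian white noise on $H$. Define $\eta$ by $\langle\eta,f\rangle=n^{-1/2}W(\bar\sigma f)$. Only finite-dimensional projections of $\eta$ will be used. Put $\xi=\Pi\eta$, so that $E\|\xi\|^2\le C\rho^2$, and define
$$G_n(f)=L_n(\theta_0+f)-L_n(\theta_0)=P_n(ef)-\tfrac12P_nf^2,\qquad G(f)=\langle\xi,f\rangle-\tfrac12\|f\|^2 .$$

**LEMMA 3 (Gaussian Approximation):** *On an extension of the probability space, $W$ can be chosen so that, uniformly in $f\in2cK$,*
$$|P_nf^2-\|f\|^2|\prec\tau(\|f\|^2+\delta^2), \tag{a.4}$$
$$|G_n(f)-G(f)|\prec\delta^2N^{-1/2}+\tau\|f\|^2. \tag{a.5}$$

PROOF: Split the sample into $\lceil n^\varepsilon\rceil$ arithmetic progressions, with $\varepsilon$ arbitrarily small. By A.1, the total variation distance of each from an i.i.d. sample decays faster than every power of $n$. The first two bounds below therefore need only be proved for i.i.d. data.

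*Quadratic term.* We argue as in Rudelson and Vershynin (2008). Let $X$ be the supremum of $|P_nf^2-Ef^2|$ over $f\in K$ with $Ef^2\le v^2$. Sampling $Cu^{-2}\log n$ units from a mixture approximates it to within $u$ at all sample points. The basic units take polynomially many value patterns on the sample, after rounding to $1/n$ when $k=1$. So $K$ has entropy at most $Cu^{-2}\log^2n$ in the sample supremum norm, for $u\ge2/n$.

Symmetrization and Dudley's entropy bound give
$$EX\le C\log^2n\,\sqrt{(v^2+EX)/n}+C/n .$$
Solve for $EX$ and sum over dyadic $v\ge n^{-1/2}$. This gives $|P_nf^2-Ef^2|\prec\|f\|/\sqrt n+1/n$ uniformly on $K$. Now (a.4) follows from $c/\sqrt n\le\tau\delta$ and $|p_0/\bar p-1|\le\tau$.

*High frequencies.* For a basic unit $g$, the variable $e(g-\Pi g)(Z)$ is centered and bounded by $C|e|$. By (a.2), its variance is $O(h_1^{2k+1})$. The class $\{g-\Pi g\}$ is covered by polynomially many $L_1$ brackets of size $n^{-5}$. Truncate $e$ at $n^\varepsilon$, and apply Bernstein's inequality and a union bound. Since $h_1^{k+1/2}\ge n^{-1/2}$, we obtain
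$$\sup_{f\in2cK}|P_n\,e(f-\Pi f)|\prec ch_1^{k+1/2}/\sqrt n\le\delta^2N^{-1/2}.$$

*Low frequencies.* Let $\Phi(z)$ be the vector of a cellwise orthonormal basis of the range of $\Pi$. Its dimension satisfies $D_1\asymp h_1^{-d}\le Cn^{1-1/(4m)}$, and $|\Phi(z)|^2\le CD_1$. The vectors $e_t\Phi(Z_t)$ are martingale differences with a covariance $\Sigma\le CI$.

Use blocks of length $L\asymp n^{1/(16m)}$, separated by gaps of length about $\sqrt L$. The omitted observations contribute $O(D_1L^{-1/2})$ to the mean square of $n^{-1/2}\sum_te_t\Phi(Z_t)$. By Berbee's (1979) coupling, the blocks agree with i.i.d. blocks with probability tending to one. A block sum divided by $\sqrt L$ has covariance $\Sigma$. Truncating it at $n^\varepsilon\sqrt{LD_1}$ and recentering changes it in mean square by less than any power of $n$.

Zhai (2018, Theorem 1.1) shows that the normalized sum of $n'$ i.i.d. centered vectors in $\mathbb R^{D_1}$, bounded in norm by $b$, is within quadratic Wasserstein distance $5\sqrt{D_1}\,b(1+\log n')/\sqrt{n'}$ of the Gaussian law with the same covariance. Here that distance is $\prec\sqrt{D_1}\,L\sqrt{D_1/n}=o(\tau\sqrt{D_1})$.

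Finally, $\Sigma$ differs from the covariance of $\sqrt n\,\xi$ by $O(\ell^\alpha)$ in operator norm, so their square roots differ by $o(\tau)$. We can therefore choose $W$ so that
$$|P_n(e\,\Pi f)-\langle\xi,f\rangle|\prec\tau\rho\|f\|$$
uniformly in $f$. Since $\tau\rho^2\le\delta^2/N$, (a.5) follows. *Q.E.D.*

The next lemma supplies the decomposition needed in Lemma 1. It uses the fact, basic to ridgelet analysis (Candès (1999)), that the spectrum of a ridge function lies on a line.

**LEMMA 4 (Directions):** *There are mutually orthogonal subspaces $\mathcal E_0,\dots,\mathcal E_M$ of $H$, each invariant under multiplication by $\bar\sigma$, with the following properties.*

(a) *For every basic unit $g$, $Sg$ is within $n^{-20}$ of $\mathcal E_0+\mathcal E_j$ for some $j\ge1$.*

(b) *$\dim\mathcal E_0\le CM^2Nh^{1/3}\Lambda^d$, and the sum $\mathcal E$ of all the subspaces has dimension at most $C\Lambda^d$.*

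(c) *For $j\ge1$ and $f\in\mathcal E_j$, $\sup_xf(x)^2\le C(\Lambda^d/M)\|f\|^2$.*

PROOF: Divide $\mathbb R^d$ into $M$ equal double wedges according to the angle of $(y_1,y_2)$ modulo $\pi$. Assign boundary points symmetrically about the origin. The wedges are bounded by $M$ hyperplanes. This step requires $d\ge2$.

Let $T_j$ consist of the real functions that, on each cube, are trigonometric polynomials with frequencies $y\in(2\pi/\ell)\mathbb Z^d$ in wedge $j$ and $|y|\le\Lambda$. These spaces are orthogonal in $H$. Since $M\le\ell\Lambda$, each uses $O((\ell\Lambda)^d/M)$ frequencies per cube. So (c) holds on $T_j$.

Put $w=h^{2/3}$. Let $\chi$ be smooth, zero near the faces of the cubes, and one at distance $w$ or more from them, with derivatives of order $i$ bounded by $C_iw^{-i}$. Let $J$ be the sum of two spaces:

- the cubewise trigonometric polynomials whose frequencies satisfy $|y|\le\Lambda$ and lie within $N/w$ of one of the $M$ hyperplanes;
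- the products of $1-\chi$ with piecewise polynomials of a large fixed degree on a dyadic mesh of side about $1/\Lambda$.

Then
$$\dim J\le C\big(M\Lambda^{d-1}N/w+\Lambda^dw/\ell\big)\le CMNh^{1/3}\Lambda^d .$$

Let $g$ be a basic unit with direction $\omega$. The function $Sg$ depends only on $\omega\cdot z$, and its derivatives of order $i$ are $O(h_2^{-i})$. Since $\Lambda h_2=N$ is a positive power of $n$, Taylor's formula puts $(1-\chi)Sg$ within $n^{-21}$ of $J$ once the degree is large enough.

On each cube, integration by parts bounds the Fourier coefficient of $\chi Sg$ at $y$ by
$$C_i\min\big\{(h_2|y|)^{-i},\ (w\operatorname{dist}(y,\mathbb R\omega))^{-i}\big\}$$
for every $i$. The second bound comes from differentiating orthogonally to $\omega$. Up to an error $n^{-21}$, we may therefore keep only the frequencies with $|y|\le\Lambda$ that are within $N/w$ of the line $\mathbb R\omega$. That line lies in the closure of some wedge $j$. Each remaining frequency is then in wedge $j$ or within $N/w$ of its boundary. Hence $Sg$ is within $n^{-20}$ of $T_j+J$.

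Let $J_j$ be the projection of $J$ on $T_j$. Put $\mathcal E_j=T_j\ominus J_j$ and $\mathcal E_0=J+\sum_jJ_j$. These spaces are orthogonal, and $T_j+J\subset\mathcal E_0+\mathcal E_j$. Part (b) follows from $\dim\mathcal E_0\le(M+1)\dim J$ and $M^2Nh^{1/3}\le1$. All the spaces are direct sums over cubes, so they are invariant under $\bar\sigma$. *Q.E.D.*

**PROOF OF THEOREM 1:** Put $\theta_*=0$ if A.3(b) holds, and $\theta_*=\theta_0$ otherwise. In both cases $\theta_0-\theta_*$ and $\theta_*-S\theta_*$ belong to $\tau cK$. Convexity gives the following rule:
$$\theta\in\tfrac c2K\ \text{ and }\ f+\theta\in(1+\tau)cK\quad\Longrightarrow\quad\frac f{1+2\tau}\in cK-\theta. \tag{a.6}$$

Let $\mathcal C=cK-\theta_*$, and let $\Delta^\circ$ be the projection of $\xi$ on $\mathcal C$. Then $\|\Delta^\circ\|\le\|\xi\|\prec\rho$ and $G(\Delta^\circ)\ge0$. For $f\in\mathcal C$ we have $\|f-\Delta^\circ\|^2\le2[G(\Delta^\circ)-G(f)]$. Since $\tau\rho^2\le\delta^2/N$, it follows that any random $f$ with
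$$\|f\|\prec\rho,\qquad\operatorname{dist}(f,\mathcal C)\prec\tau\rho,\qquad G(\Delta^\circ)-G(f)\prec\delta^2N^{-1/2} \tag{a.7}$$
satisfies $\|f-\Delta^\circ\|\prec\delta N^{-1/4}$.

*Step 1: the estimate satisfies (a.7).* Put $\hat\Delta=\hat\theta_n-\theta_0$. By (a.6) and Lemma 2(a), some $\theta\in\Theta_n$ has $\|\theta-\theta_0-\Delta^\circ\|\prec\tau\rho$. Compare $\hat\theta_n$ with $\theta$, using A.5 and (a.5):
$$G(\Delta^\circ)-G(\hat\Delta)\prec\delta^2N^{-1/2}+\tau\|\hat\Delta\|^2 .$$
The left side is at least $\frac12\|\hat\Delta\|^2-\|\xi\|\|\hat\Delta\|$. Hence $\|\hat\Delta\|\prec\rho$, and the third requirement in (a.7) follows. The second follows from (a.6).

*Step 2: a problem of the form in Lemma 1.* Take an $n^{-20}$-net of the basic units in $H$, of polynomial size. Apply $S$ to each element and project the result on the appropriate space $\mathcal E_0+\mathcal E_j$. Let $\mathcal A$ consist of these vectors and their negatives. The Hausdorff distance between $\operatorname{conv}\mathcal A$ and $SK$ is $O(n^{-20})$.

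Choose $\theta_1\in\frac c2\operatorname{conv}\mathcal A$ nearest to $S\theta_*$, and put $\mathcal C'=c\operatorname{conv}\mathcal A-\theta_1$. This set is within Hausdorff distance $n^{-10}$ of $S\mathcal C$. Let $\Delta'$ maximize
$$G'(f)=\langle\eta,f\rangle-\tfrac12\|f\|^2$$
over $\mathcal C'$. Equivalently, $\Delta'$ is the projection on $\mathcal C'$ of the component of $\eta$ in $\mathcal E$. By (a.2) and the bound for a maximum of polynomially many Gaussian variables,
$$\sup_{\mathcal C'}|G'-G|\le2c\max_{a\in\mathcal A}|\langle\eta,a-\Pi a\rangle|\prec\delta^2N^{-1/2}. \tag{a.8}$$

Let $\Pi'$ be the analogue of $\Pi$ on a dyadic mesh of side about $h$. Then
$$0\le G'(\Delta')\le\tfrac12\|\Pi'\eta\|^2+2c\max_{a\in\mathcal A}|\langle\eta,a-\Pi'a\rangle| .$$
Also $\|\Delta'\|^2\le2G'(\Delta')$, because $0\in\mathcal C'$. Therefore
$$E\,G'(\Delta')^2\le C\delta^4\log n,\qquad E\|\Delta'\|^2\le C\delta^2\log n. \tag{a.9}$$

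By Lemma 2(d), $G(\Delta^\circ)-G(S\Delta^\circ)\prec\delta^2/N$. Since $S\Delta^\circ$ is within $n^{-10}$ of $\mathcal C'$, (a.8) gives the third requirement in (a.7) for $\Delta'$. The first follows from (a.9). The second holds because $S\mathcal C/(1+2\tau)\subset\mathcal C$ by (a.6). Together with Step 1, this gives
$$\|\hat\Delta-\Delta'\|\prec\delta N^{-1/4}. \tag{a.10}$$

*Step 3: decoupling.* The components $\eta_j$ of $\eta$ in the spaces $\mathcal E_j$ are independent, because these spaces are orthogonal and invariant under $\bar\sigma$. Apply Lemma 1 with $v^2=C/n$, and put
$$U_{nj}=F_j(\eta_j),\qquad\bar\theta_n=\theta_0+E\Delta' .$$
By Lemma 4(b),
$$E\|\Delta'-E\Delta'-U_n\|^2\le C\delta^2(\Lambda h)^dMN^{1/2}h^{1/6}\sqrt{\log n}\le\delta^2/N. \tag{a.11}$$
The last inequality uses $(\Lambda h)^dM\le CN^{20d^2}$ and $h^{1/6}\le N^{-30d^2}$. Now (a.10) and (a.11) give (i), and (a.9) and (a.11) give the bound in (iv). Under A.3(b) we have $\theta_1=0$, so $\Delta'$ is an odd function of $\eta$ and $E\Delta'=0$.

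By Lemma 4(c), $U_{nj}(x)$ is a centered $C(\Lambda^d/M)^{1/2}$-Lipschitz function of $\eta_j$. Hence
$$\sum_jE|U_{nj}(x)|^3\le CM\Big(\frac{\Lambda^d}{nM}\Big)^{3/2}=C\delta^3\frac{(\Lambda h)^{3d/2}}{M^{1/2}}\le\frac{C\delta^3}N ,$$
which is (ii).

The map $\eta\mapsto U_n$ is 1-Lipschitz, so the covariance operator of $U_n$ has norm at most $C/n$. Its trace is $O(\delta^2\log n)$. Its squared Hilbert–Schmidt norm is therefore $O(\delta^4h^d\log n)$, which gives (iii).

*Step 4: the variance is not too small.* Fix small $\varepsilon,\varepsilon'>0$. Divide $\Omega$ into $I\asymp h_3^{-d}$ cells of dyadic side $h_3\asymp hn^\varepsilon\le\ell$. In cell $i$ place a rescaled copy $g_i$ of a fixed smooth function that is compactly supported in the open cell and equal to one on most of it.

Since $h_2/h_3\to0$, we can arrange that $Sg_i$ is supported in cell $i$ and equals one on a fraction $1-\varepsilon'$ of it. The functions $u_i=Sg_i/\|Sg_i\|$ are then orthonormal. If $\sum_i b_i^2=1$, we have $\sum_i b_iu_i=Sg$ with $\|g\|_{W_2^m}\le Ch_3^{-m}$. This bound follows from disjointness of supports at integer orders, and then from interpolation. By Lemma 2(c),
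$$\sum_ib_iu_i\in Ch_3^{-m}\,SK. \tag{a.12}$$

Let $R$ be the component of $\eta$ in $\mathcal E+\operatorname{span}\{u_i\}$, minus $\Delta'$. Put $\lambda=\max_{a\in\mathcal A}\langle R,a\rangle$. Optimality of $\Delta'$ gives
$$c\lambda=\langle R,\Delta'+\theta_1\rangle\le G'(\Delta')+c\lambda/2 .$$
For $f\in SK$ we have $|\langle R,f\rangle|\le\lambda+Cn^{-20}\|R\|$. By (a.9) and (a.12),
$$E\sum_i\langle R,u_i\rangle^2\le Ch_3^{-2m}c^{-2}\delta^4\log n\le C\delta^2n^{-2m\varepsilon}\log n=o(I/n), \tag{a.13}$$
because $I/n\asymp\delta^2n^{-d\varepsilon}$ and $2m>d$.

Let $v_i$ be the value of $\bar\sigma/\sqrt n$ on cell $i$, and put $\tilde u_i=E[W(u_i)\Delta']/v_i$. Holding the rest of the noise fixed, $\Delta'$ is a $v_i$-Lipschitz function of the standard normal variable $W(u_i)$. Hence $\|\tilde u_i\|\le1$. Moreover,
$$\langle\tilde u_i,u_i\rangle=1-E[W(u_i)\langle R,u_i\rangle]/v_i .$$
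By (a.13) and the Cauchy–Schwarz inequality,
$$\sum_i\|\tilde u_i-u_i\|^2\le2\sum_i\big(1-\langle\tilde u_i,u_i\rangle\big)=o(I).$$

On a fraction $1-\varepsilon'$ of cell $i$, $u_i\ge h_3^{-d/2}/C$. By Markov's inequality, outside a set of measure $2^d\varepsilon'+o(1)$, every point $x$ satisfies $\tilde u_i(x)\ge h_3^{-d/2}/(2C)$, where $i$ is the index of its cell. At such points
$$\operatorname{var}\Delta'(x)\ge\big(E[W(u_i)\Delta'(x)]\big)^2=v_i^2\tilde u_i(x)^2\ge\delta^2n^{-d\varepsilon}/C' .$$
By (a.11), the standard deviations of $\Delta'(x)$ and $U_n(x)$ differ by at most $\delta N^{-1/2}$ in the norm of $H$. Since $\varepsilon$ and $\varepsilon'$ are arbitrarily small, (v) follows. *Q.E.D.*

**PROOF OF THEOREM 2:** Use Theorem 1(v) with $\varepsilon=\kappa/8$. By (i) and Markov's inequality in $x$,
$$\int_\Omega P\big(|\hat\theta_n(x)-\bar\theta_n(x)-U_n(x)|>n^{-\kappa/2}\delta\big)\,dx\to0 .$$
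Combine this with (ii) and (iii). Outside a nonrandom subset of $\Omega^l$ of vanishing measure, the following hold uniformly:

- the remainder at each $x_i$ is $o_p(s_n(x_i))$;
- $\sum_jE|U_{nj}(x_i)|^3/s_n^3(x_i)\to0$;
- the correlation of $U_n(x_i)$ and $U_n(x_{i'})$ tends to zero for $i\ne i'$.

Lyapunov's theorem and the Cramér–Wold device give the result. *Q.E.D.*

**PROOF OF THEOREM 3:** Up to a term not involving $\theta$, the criterion for $\hat\theta_n^{(b)}$ differs by $P_n(\zeta_b\hat\Delta\theta)$ from the criterion with responses $\zeta_{tb}e_t$.

Given the data, $P_n(\zeta_b\hat\Delta g)$ is Gaussian with variance at most $P_n\hat\Delta^2/n$ for each basic unit $g$. By (a.4) and Step 1, $P_n\hat\Delta^2\prec\rho^2$. A union bound over the value patterns used in Lemma 3 gives
$$\sup_{\theta\in cK}|P_n(\zeta_b\hat\Delta\theta)|\prec c\rho/\sqrt n\le\tau\delta\rho\le\delta^2/N .$$
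So $\hat\theta_n^{(b)}$ is an approximate sieve estimate for a regression with mean zero and errors $\zeta_{tb}e_t$. Its optimization error is $\prec\delta^2/N$, which is all that Step 1 requires.

The vector $(e_t,\zeta_{t1}e_t,\dots,\zeta_{tB}e_t)$ is a martingale difference with the mixing and moment properties in A.1. Given $Z_t$, its covariance is $\sigma^2(Z_t)I_{B+1}$. Apply the coupling in Lemma 3 to the stacked score vectors. This yields independent white noises $W_0,\dots,W_B$, one for each of the $B+1$ fits.

In all these problems $\theta_*=0$. The set $\mathcal C'$, the maps $F_j$, and the function $s_n$ are therefore the same for all of them. Up to remainders as in Theorem 1(i), the functions $\hat\theta_n-\theta_0,\hat\theta_n^{(1)},\dots,\hat\theta_n^{(B)}$ are independent copies of $U_n$.

By the proof of Theorem 2, their standardized values at $l$ typical points converge jointly to $l(B+1)$ independent standard normal variables. The case $l=1$ gives the $t_B$ limit, and shows that the mean of the covered fraction tends to $1-\vartheta$. The case $l=2$ shows that its second moment tends to $(1-\vartheta)^2$. *Q.E.D.*

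## APPENDIX B: PROOF OF THE PROPOSITION

PROOF OF PROPOSITION 1: By A.3(a), $\theta_0$ is bounded and Lipschitz. By Lemma 2(b), $\theta_0\in(c_n/2)K$ when $C$ is large. If $\gamma>0$, A.3(b) holds after decreasing $\alpha$. It remains to check A.1 and A.2.

In Example 1, let $f_e$ and $f_X$ be the densities, and let $L=\max(p,q)$. The process $\{Z_t\}$ is Markov. Its $L$-step transition density is bounded below, for every starting point, by
$$\prod_{i\le p}\ \inf_{|u|\le\|\theta_0\|_\infty}f_e(y_i-u)\ \prod_{j\le q}f_X(x_j).$$
This is Doeblin's condition, so the data are geometrically β-mixing. The same bound shows that $p_0$ is bounded away from zero on $\Omega$.

To see that $p_0$ is Lipschitz on $\Omega$, condition on the responses before the last $L$ and on the exogenous variables not in $Z_t$. These are independent of the exogenous variables in $Z_t$. The conditional density of $Z_t$ is $\prod_jf_X(x_j)$ times a product of $L$ factors $f_e(y_i-\theta_0(\cdot))$, integrated over the responses not in $Z_t$. It is Lipschitz on $\Omega$ uniformly in the conditioning variables, because $f_e$ and $f_e'$ are bounded and integrable and $\theta_0$ is Lipschitz. The remaining requirements hold because the errors are i.i.d. and independent of the current regressors.

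In Example 2 the errors are bounded martingale differences, and $\sigma^2=\theta_0(1-\theta_0)$ is positive and Lipschitz on $\Omega$. *Q.E.D.*
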